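\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Regret Analysis for Selling a Focal-ancillary Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ancillary product is shown to a customer only after a focal product has been bought. A seller who does not know demand must learn how to price the two and whether to bundle them. Wang, Li and Talluri proved that a confidence-based algorithm makes these decisions, customer by customer, with regret $O(d\sqrt T\log T)$ for arbitrary covariates. We give a short, self-contained proof of their theorem, for the same algorithm and with smaller constants. The central step bounds the revenue of the posted focal price directly, without comparing that price with the optimal one. The same tools cover their other two settings. Under pure unbundling we obtain regret $O(d^2\log^2T)$ without assuming i.i.d.\ covariates, and with one switch to bundling we obtain $O(d\sqrt T\log T)$.
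\end{abstract}

\section{Introduction}

A traveller who declines a fare never sees the price of a checked bag. A traveller who buys a fare with the bag included does not reveal what the bag alone was worth. The prices and the sale format therefore determine both what an airline earns and what it can learn.

Wang, Li and Talluri~\cite{WLT} modelled this problem with $d$-dimensional customer features and $T$ periods. In their main formulation the seller chooses the format and the prices separately for each customer. Their Theorem~3 bounds the regret of a confidence-based algorithm for it by $O(d\sqrt T\log T)$. The proof passes through fifteen lemmas and two corollaries, and imports a time-uniform concentration theorem and several facts about optimal prices. Ours uses four short lemmas, all proved here from elementary facts. It is simpler in three places.

\begin{enumerate}
\item \emph{No comparison of focal prices.} The analysis in~\cite{WLT} shows that the posted focal price lies below the optimal one and then estimates the distance between them. This takes monotonicity and Lipschitz properties of the optimal focal price in both of its arguments. We use only that the posted price is optimal for a customer who values the focal product less, and the ancillary more, than the real one does. One chain of inequalities then bounds its revenue (Lemma~\ref{lem:rev}).
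\item \emph{No time-uniform concentration.} The confidence sets need only be valid one period at a time, and Markov's inequality gives that (Lemma~\ref{lem:cover}).
\item \emph{One summation.} Each loss, whether from a price or from the format, is charged to a product in proportion to the probability that the product is offered (Lemma~\ref{lem:sum}). This replaces three separate regret sums and the auxiliary design matrices for exploration periods.
\end{enumerate}

Our theorems and algorithms carry the same numbers as their counterparts in~\cite{WLT}. Related work is in \S\ref{sec:lit} and the model in \S\ref{sec:model}. We treat pure unbundling in \S\ref{sec:pure}, the main theorem in \S\ref{sec:pers}, and the one-switch setting in \S\ref{sec:switch}. The main theorem needs only Lemmas~\ref{lem:static}--\ref{lem:rev} and the half-page argument in \S\ref{sec:main}. Appendices~\ref{app:log} and~\ref{app:switch} concern the companion results.

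\section{Literature Review}\label{sec:lit}

\subsection{Pricing with features and add-ons}

The model and all three algorithms are due to~\cite{WLT}, and we know of no other analysis of them. We keep two ideas from that paper: ancillary errors are weighted by the focal purchase probability, and a wrong format is chosen only when two revenue intervals overlap. The single-product estimates in Lemma~\ref{lem:static}(b,c) are those of Javanmard and Nazerzadeh~\cite{JN}, reproved here. For one product, Xu and Wang~\cite{XW} obtain regret $O(d\log T)$ with adversarial features by a different algorithm. Simchi-Levi, Sun and Zhang~\cite{SSZ} study learning with add-on discounts, and Kim and Oh~\cite{KO} use lower-confidence prices in a censored choice model.

\subsection{Bandits with triggered observations}

Our statistical tools are standard ones from linear and generalized linear bandits~\cite{APS,DHK,FCGS,LS}, as is the optimism principle behind Lemma~\ref{lem:rev}. The Gaussian integral in Appendix~\ref{app:mle} is the method of mixtures~\cite{PKL,APS}. The determinant identity in Lemma~\ref{lem:sum} is the elliptical potential argument~\cite{LW,DHK}. Wang and Chen~\cite{WC} weight estimation errors by observation probabilities in order to remove inverse probabilities from regret bounds. Liu et al.~\cite{Liu} extend this to contextual problems, and Lemma~\ref{lem:sum} is an instance of what they call triggering probability equivalence.

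\section{Model}\label{sec:model}

The index $i\in\{f,a,b\}$ stands for the focal product, the ancillary product or the bundle. In period $t=1,\dots,T$ the seller sees a feature vector $x_t\in\mathcal X\subseteq\mathbb R^d$, then chooses a format $A_t\in\{u,b\}$ and prices $p_{t,i}$. If $A_t=b$, only the bundle is offered. If $A_t=u$, the focal product is offered, and the ancillary is offered if the focal product sells.

Let $\mathcal F_t$ be the seller's information at the time of this choice, including $x_t$. Let $o_{t,i}\in\{0,1\}$ indicate that $i$ is offered, and $y_{t,i}\in\{0,1\}$ that it is bought. On $\{o_{t,i}=1\}$,
\[
\prob(y_{t,i}=1\mid\mathcal F_t,o_{t,i})=S_i(p_{t,i}-v_{t,i}),
\qquad v_{t,i}=x_t^\top\theta_i^*,\qquad S_i=1-F_i .
\]
The distribution function $F_i$ of the utility shock is known, and $\theta_i^*$ is unknown. The offer probabilities $\pi_{t,i}=\E[o_{t,i}\mid\mathcal F_t]$ are
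\begin{equation}\label{eq:pi}
(\pi_{t,f},\pi_{t,a},\pi_{t,b})=
\begin{cases}(1,q_t,0)&\text{if }A_t=u,\\ (0,0,1)&\text{if }A_t=b,\end{cases}
\qquad q_t=S_f(p_{t,f}-v_{t,f}).
\end{equation}

\subsection{Assumptions}

The following assumptions from~\cite{WLT} are in force throughout.

\begin{assumption}[Additivity]\label{as:add}
$\theta_b^*=\theta_f^*+\theta_a^*$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bound}
Each $\theta_i^*$ lies in $\Theta=\{\theta:\|\theta\|_2\le\bar\theta\}$, and $\|x\|_2\le1$ on $\mathcal X$. For all features in $\mathcal X$ and all parameters in $\Theta$, the revenue-maximizing prices lie in the allowed range $[\underline p,\bar p]\subset[0,\infty)$.
\end{assumption}

\begin{assumption}[Distribution]\label{as:dist}
Each $F_i$ and $S_i$ is log-concave. On $\mathcal I=[\underline p-\bar\theta,\bar p+\bar\theta]$ they are positive and twice differentiable, and
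\[
F_i'\le B,\qquad |F_i''|\le B',\qquad
\frac{F_i'}{F_i},\ \frac{F_i'}{S_i}\le\mu,\qquad
-(\log F_i)'',\ -(\log S_i)''\ge\nu>0 .
\]
\end{assumption}

We write $\eta=B+\bar pB'$ and $\|x\|_V=\sqrt{x^\top Vx}$. As in~\cite{WLT}, $O(\cdot)$ hides the constants in these assumptions.

\subsection{Selling strategy with known parameters}

Put $r_i(p;v)=pS_i(p-v)$ and $R_i(v)=\sup_{p\in\mathbb R}r_i(p;v)$, and let $g_i(v)$ be the maximizing price. The supremum is finite because a log-concave tail decays at least exponentially.

If a focal sale brings a further expected revenue $c$, the seller maximizes $(p+c)S_f(p-v)=r_f(p+c;v+c)$. The best price is $p_f^*(v,c)=g_f(v+c)-c$, and it earns $R_f(v+c)$. So the best bundled revenue is $R_b(v_b)$, and the best unbundled revenue is
\[
U(v_f,v_a)=R_f\bigl(v_f+R_a(v_a)\bigr).
\]

\begin{lemma}\label{lem:static}
Fix a product and omit its index.
\begin{itemize}
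\item[(a)] $R$ is nondecreasing and $1$-Lipschitz on $\mathbb R$. Hence so is $U$ in each argument.
\item[(b)] If $g(v)-v$ and $g(v')-v'$ lie in $\mathcal I$, then $g(v')-g(v)$ lies between $0$ and $v'-v$.
\item[(c)] If also $g(v')-v\in\mathcal I$ and $g(v),g(v')\le2\bar p$, then $R(v)-r(g(v');v)\le\eta(v'-v)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) $R(v)=\sup_z(z+v)S(z)$ is a supremum of affine functions of $v$ with slopes in $[0,1]$.

(b) The hazard rate $h=F'/S$ is nonnegative and nondecreasing on $\mathcal I$. The first-order condition is $g(v)\,h(g(v)-v)=1$, and likewise for $v'$. Thus both prices are positive, and $g(v')>g(v)$ forces $g(v')-v'<g(v)-v$. The case $g(v')<g(v)$ is symmetric.

(c) The function $r(\cdot\,;v)$ is stationary at $g(v)$. Between $g(v)$ and $g(v')$ its second derivative $-2F'(p-v)-pF''(p-v)$ is at most $2\eta$ in absolute value. Apply Taylor's theorem and (b).
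\end{proof}

For $i=a,b$, Assumption~\ref{as:bound} supplies the hypotheses of (b) and (c) whenever $v$ and $v'$ have the form $x^\top\theta$ with $x\in\mathcal X$ and $\theta\in\Theta$.

\subsection{Performance measure}

The regret is $\E\sum_{t\le T}\Reg_t$, where $\Reg_t$ is a benchmark minus the seller's expected revenue in period $t$ given $\mathcal F_t$. The benchmark is $U(v_{t,f},v_{t,a})$ under pure unbundling, and $\max\{U(v_{t,f},v_{t,a}),R_b(v_{t,b})\}$ under the personalized mechanism. In both cases $\Reg_t\le2\bar p$, and the sequence $x_1,\dots,x_T$ is arbitrary. The one-switch benchmark is given in \S\ref{sec:switch}.

\section{Pure Unbundling}\label{sec:pure}

\subsection{Pricing Algorithm}

All three algorithms estimate each product from the periods in which it was offered. With the regularization parameter equal to $1$, as in the theorems of~\cite{WLT}, $\hat\theta_{t,i}$ is the minimizer over $\Theta$ of
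\[
\mathcal L_{t,i}(\theta)=\nu\|\theta\|_2^2-\sum_{s<t:\,o_{s,i}=1}
\Bigl[y_{s,i}\log S_i(p_{s,i}-x_s^\top\theta)+(1-y_{s,i})\log F_i(p_{s,i}-x_s^\top\theta)\Bigr].
\]
The design matrix is $V_{t,i}=I+\sum_{s<t}o_{s,i}x_sx_s^\top$, and the confidence set is
\[
\Theta_{t,i}=\bigl\{\theta\in\Theta:\|\theta-\hat\theta_{t,i}\|_{V_{t,i}}\le\beta(V_{t,i})\bigr\},
\qquad
\beta(V)=2\bar\theta+\frac{2\mu}{\nu}\sqrt{2\log T+\log\det V}.
\]
Let $\hat v_{t,i}=x_t^\top\hat\theta_{t,i}$. Let $\underline v_{t,i}$ and $\bar v_{t,i}$ be the minimum and maximum of $x_t^\top\theta$ over $\Theta_{t,i}$.

\begin{remark}
We read two pieces of notation in~\cite{WLT} as its Appendix~A uses them. The constant $\mu$ bounds the absolute values of both logarithmic derivatives, and each design matrix is built from the same observations as the corresponding estimator.
\end{remark}

\begin{algo}[Lower-confidence pricing~\cite{WLT}]\label{alg:pure}
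In every period unbundle, and post
\[
p_{t,f}=p_f^*\bigl(\underline v_{t,f},R_a(\bar v_{t,a})\bigr),\qquad p_{t,a}=g_a(\hat v_{t,a}).
\]
\end{algo}

We state all bounds in terms of
\[
L=\log\frac{d+T}{d},\qquad
\bar\beta=2\bar\theta+\frac{2\mu}{\nu}\sqrt{2\log T+dL},\qquad
H=2d\bar\beta^2L=O(d^2\log^2T).
\]

\begin{theorem}\label{thm:pure}
The regret of Algorithm~\ref{alg:pure} is at most $2\bar p+4\sqrt{TH}+\eta H$, and is $O(d\sqrt T\log T)$.
\end{theorem}

\begin{theorem}\label{thm:log}
The regret of Algorithm~\ref{alg:pure} is also at most $2\bar p+21\eta H=O(d^2\log^2T)$.
\end{theorem}

In this notation Theorem~1 of~\cite{WLT} reads $2\bar p+6\sqrt{TH}+\eta H$. Its Theorem~2 assumes i.i.d.\ covariates and gives a bound slightly above $2\bar p+144\eta H/q^*$, where $q^*\le1$ is the mean focal purchase probability under optimal prices. Theorem~\ref{thm:log} needs neither that assumption nor $q^*$. We prove it in Appendix~\ref{app:log}.

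Here and below, the term in $H$ does not affect the order $d\sqrt T\log T$. Either $H\le\sqrt{TH}$, or $T<H$ and the trivial bound $2\bar pT$ is at most $2\bar p\sqrt{TH}$.

\subsection{Regret Analysis}

The first two lemmas of this subsection hold for any policy with prices in $[\underline p,\bar p]$. The trace of $V_{t,i}$ is at most $d+T$ for $t\le T+1$. The AM--GM inequality therefore gives $\log\det V_{t,i}\le dL$, so $\beta(V_{t,i})\le\bar\beta$. Define
\[
w_{t,i}=\bar\beta\,\|x_t\|_{V_{t,i}^{-1}},\qquad
\mathcal E_t=\{\theta_i^*\in\Theta_{t,i}\text{ for }i=f,a,b\}.
\]
On $\mathcal E_t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:width}
\hat v_{t,i}-w_{t,i}\le\underline v_{t,i}\le v_{t,i}\le\bar v_{t,i}\le\hat v_{t,i}+w_{t,i}.
\end{equation}

\begin{lemma}[Coverage]\label{lem:cover}
For each $t$ and $i$, $\prob(\theta_i^*\notin\Theta_{t,i})\le T^{-4}$.
\end{lemma}

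The proof is in Appendix~\ref{app:mle}. The next lemma reduces a regret bound to an inequality for one period.

\begin{lemma}[Summation]\label{lem:sum}
On every sample path, $\sum_{t\le T}o_{t,i}w_{t,i}^2\le H$ for each $i$. Moreover, suppose that losses $\ell_t\le2\bar p$ satisfy $\ell_t\le\sum_i\pi_{t,i}(\alpha_iw_{t,i}+\kappa_iw_{t,i}^2)$ on $\mathcal E_t$, for constants $\alpha_i,\kappa_i\ge0$. Then
\[
\E\sum_{t\le T}\ell_t\le2\bar p+\sqrt{TH}\sum_i\alpha_i+H\sum_i\kappa_i .
\]
\end{lemma}

\begin{proof}
Let $m_t=o_{t,i}\|x_t\|^2_{V_{t,i}^{-1}}\in[0,1]$. Then $\det V_{t+1,i}=(1+m_t)\det V_{t,i}$ and $m_t\le2\log(1+m_t)$. Hence $\sum_tm_t\le2\log\det V_{T+1,i}\le2dL$, which is the first claim. By Cauchy--Schwarz, $\sum_to_{t,i}w_{t,i}\le\sqrt{TH}$ as well.

Since $w_{t,i}$ is $\mathcal F_t$-measurable, $\pi_{t,i}$ may be replaced by $o_{t,i}$ under the expectation. This gives the last two terms. By Lemma~\ref{lem:cover}, periods in which $\mathcal E_t$ fails add at most $2\bar pT\min\{1,3T^{-4}\}\le2\bar p$.
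\end{proof}

We now come to the central step. Within a single period we omit the index $t$.

\begin{lemma}[Revenue of the posted prices]\label{lem:rev}
On $\mathcal E_t$, the prices of Algorithm~\ref{alg:pure} have expected revenue at least $U(v_f,v_a)-2w_f-q(2w_a+\eta w_a^2)$.
\end{lemma}

\begin{proof}
The focal price is set for the ancillary revenue $\bar c=R_a(\bar v_a)\ge R_a(v_a)$, while a focal sale actually brings $c'=r_a(p_a;v_a)$. The expected revenue is $q(p_f+\bar c)-q(\bar c-c')$. We have
\[
q(p_f+\bar c)\ \ge\ S_f(p_f-\underline v_f)(p_f+\bar c)\ =\ R_f(\underline v_f+\bar c)\ \ge\ U(v_f,v_a)-2w_f .
\]
The three steps use $v_f\ge\underline v_f$, the definition of $p_f$, and Lemma~\ref{lem:static}(a) with~\eqref{eq:width}. By Lemma~\ref{lem:static}(a,c) and~\eqref{eq:width},
\[
\bar c-c'=[R_a(\bar v_a)-R_a(v_a)]+[R_a(v_a)-c']\le2w_a+\eta w_a^2 .\qedhere
\]
\end{proof}

In view of~\eqref{eq:pi}, Theorem~\ref{thm:pure} is now Lemma~\ref{lem:sum} with $(\alpha_f,\alpha_a,\alpha_b)=(2,2,0)$ and $(\kappa_f,\kappa_a,\kappa_b)=(0,\eta,0)$.

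\section{Personalized Mechanism}\label{sec:pers}

\subsection{Algorithm}

The seller now chooses the format after seeing $x_t$, by comparing confidence intervals for the two optimal revenues.

\begin{algo}[Confidence-based pricing~\cite{WLT}]\label{alg:pers}
In each period form
\[
J_u=\bigl[U(\underline v_f,\underline v_b-\bar v_f),\ U(\bar v_f,\bar v_b-\underline v_f)\bigr],
\qquad
J_b=\bigl[R_b(\underline v_b),\ R_b(\bar v_b)\bigr].
\]
\begin{enumerate}
\item If the intervals are disjoint, choose the format with the higher interval. Otherwise unbundle if $w_f\ge w_b$, and bundle if $w_b>w_f$.
\item When unbundling, post the prices of Algorithm~\ref{alg:pure}. When bundling, post $p_b=g_b(\hat v_b)$.
\end{enumerate}
\end{algo}

\subsection{Regret Analysis}\label{sec:main}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:add}--\ref{as:dist}, for every sequence of covariates, the regret of Algorithm~\ref{alg:pers} is at most
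\[
2\bar p+20\sqrt{TH}+2\eta H ,
\]
and is $O(d\sqrt T\log T)$.
\end{theorem}

The bound in Theorem~3 of~\cite{WLT} equals $6\bar p+(6+12\sqrt2)\sqrt{TH}+2\eta H$. Since $6+12\sqrt2>22$, Theorem~\ref{thm:main} implies it term by term.

\begin{proof}
Fix a period and suppose $\mathcal E_t$ holds. By additivity, $v_a=v_b-v_f$ lies in $[\underline v_b-\bar v_f,\ \bar v_b-\underline v_f]$. Lemma~\ref{lem:static}(a) and~\eqref{eq:width} then give $U(v_f,v_a)\in J_u$ and $R_b(v_b)\in J_b$, and bound the lengths of the intervals:
\[
|J_u|+|J_b|\le(4w_f+2w_b)+2w_b\le8\max\{w_f,w_b\}.
\]
If the intervals are disjoint, the better format is chosen. If they meet, the two optimal revenues differ by at most $|J_u|+|J_b|$, and the algorithm offers whichever of $f$ and $b$ has the larger width. In both cases the choice of format costs at most $8\pi_fw_f+8\pi_bw_b$.

Add the loss from pricing, which is bounded by Lemma~\ref{lem:rev} when unbundling and by Lemma~\ref{lem:static}(c) when bundling. With~\eqref{eq:pi} we obtain
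\[
\Reg_t\le10\,\pi_fw_f+\pi_a(2w_a+\eta w_a^2)+\pi_b(8w_b+\eta w_b^2).
\]
Lemma~\ref{lem:sum} finishes the proof.
\end{proof}

\section{One-Switch Setting}\label{sec:switch}

In this section the $x_t$ are i.i.d.\ copies of a vector $X$, independent of the utility shocks. The seller starts by unbundling and may move to bundling once. The benchmark for each period is the larger of $\E\,U(X^\top\theta_f^*,X^\top\theta_a^*)$ and $\E\,R_b(X^\top\theta_b^*)$.

\subsection{One-Switch Algorithm}

Let $G(x;\theta,\theta')=R_b(x^\top(\theta+\theta'))-U(x^\top\theta,x^\top\theta')$ be the advantage of bundling. The switching test of~\cite{WLT} can be written as follows.

\begin{algo}[One switch~\cite{WLT}]\label{alg:switch}
Follow Algorithm~\ref{alg:pure} until the end of the first period $t$ in which
\[
\hat\Delta_t:=\frac1t\sum_{s\le t}G(x_s;\hat\theta_{t+1,f},\hat\theta_{t+1,a})
\ \ge\
\rho_t:=8\bar p\sqrt{\frac{\log T}{t}}+\frac4t\sum_{s\le t}w_{s,a}.
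\]
In all later periods bundle, at the price $g_b(\hat v_b)$.
\end{algo}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:switch}
With i.i.d.\ covariates, the regret of Algorithm~\ref{alg:switch} is at most
\[
\underbrace{2\bar p+4\sqrt{TH}+2\eta H}_{\text{prices}}
+\underbrace{3\bar p+16\bar p\sqrt{T\log T}+8\sqrt{(1+\mu^2/\nu)\,TH}}_{\text{format}},
\]
and is $O(d\sqrt T\log T)$.
\end{theorem}

This implies the order $O(d\log T\sqrt{T/q^*})$ in Theorem~4 of~\cite{WLT}. For this companion result we do not claim the explicit expression printed there. The proof, in Appendix~\ref{app:switch}, uses the fact that Assumption~\ref{as:dist} already keeps every purchase probability at or above $\nu/(\nu+\mu^2)$.

\section{Comments and Conclusion}

Lower-confidence pricing works for a simple reason. Understating the focal valuation can only make sales more frequent than planned. Overstating the ancillary revenue leaves the seller short of the plan only when a focal sale occurs, which is exactly when an ancillary observation arrives. The format rule has the same property, since its errors are bounded by the uncertainty about the product it offers. Every loss is thus attached to an observation, and one determinant bound controls the total. We have not addressed whether the dependence on $d$ is optimal.

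\appendix

\section{Analysis of the Regularized MLE}\label{app:mle}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix $t$ and $i$ and omit them. For $s<t$ with $o_s=1$, put $z_s=p_s-x_s^\top\theta^*\in\mathcal I$ and
\[
\xi_s=\frac{F'(z_s)}{\mu}\left(\frac{1-y_s}{F(z_s)}-\frac{y_s}{S(z_s)}\right).
\]
Put $\xi_s=0$ if $o_s=0$, and let $Z=\sum_{s<t}\xi_sx_s$. Then $\nabla\mathcal L(\theta^*)=\mu Z+2\nu\theta^*$, and $\nabla^2\mathcal L\succeq\nu V$ on $\Theta$. Write $e=\hat\theta-\theta^*$. Optimality of $\hat\theta$ on the convex set $\Theta$ gives $\nabla\mathcal L(\hat\theta)^\top e\le0$, so
\[
\nu\|e\|_V^2\le\bigl(\nabla\mathcal L(\hat\theta)-\nabla\mathcal L(\theta^*)\bigr)^\top e
\le-\nabla\mathcal L(\theta^*)^\top e
\le\bigl(\mu\|Z\|_{V^{-1}}+2\nu\bar\theta\bigr)\|e\|_V .
\]
Hence $\|e\|_V>\beta(V)$ forces $\|Z\|_{V^{-1}}^2>8\log T+4\log\det V$. As $\det V\ge1$, it forces
\[
M:=(\det V)^{-1/2}\exp\bigl(\tfrac12\|Z\|^2_{V^{-1}}\bigr)>T^4 .
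\]
By Markov's inequality it remains to show that $\E M\le1$.

Given $\mathcal F_s$ and $o_s$, the variable $\xi_s$ has mean zero and lies in $[-o_s,o_s]$. For $\zeta\in\mathbb R^d$, convexity of the exponential gives
\[
\E\bigl[\exp(\xi_s\,\zeta^\top x_s)\mid\mathcal F_s,o_s\bigr]\le\cosh(o_s\,\zeta^\top x_s)\le\exp\bigl(\tfrac12o_s(\zeta^\top x_s)^2\bigr).
\]
Successive conditioning yields $\E\exp\bigl(\zeta^\top Z-\tfrac12\zeta^\top(V-I)\zeta\bigr)\le1$. Integrating against the standard Gaussian density in $\zeta$ and completing the square,
\[
1\ge\E\int_{\mathbb R^d}(2\pi)^{-d/2}\exp\bigl(\zeta^\top Z-\tfrac12\zeta^\top V\zeta\bigr)\,\mathrm d\zeta=\E M .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

We sharpen Lemma~\ref{lem:rev} to a quadratic bound that keeps the factor $q$ on the ancillary term. This replaces the argument over interpurchase times in~\cite{WLT}.

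Fix a period in which $\mathcal E_t$ holds, and write
\[
c=R_a(v_a)>0,\qquad \bar c=R_a(\bar v_a),\qquad \gamma=\bar c-c\ge0,\qquad \delta=v_f-\underline v_f\in[0,2w_f].
\]
Let $p^\circ=p_f^*(v_f,c)$ be the optimal focal price, $q^\circ=S_f(p^\circ-v_f)$ its purchase probability, and $D=p^\circ-p_f$.

By Assumption~\ref{as:bound}, the prices $p^\circ$, $p_f^*(v_f,\bar c)$ and $p_f$ lie in $[\underline p,\bar p]$, and $c,\bar c\le\bar p$. This supplies the hypotheses of Lemma~\ref{lem:static}(b,c) in the next two displays. Part (b) gives
\[
D=\bigl[g_f(v_f+c)-g_f(v_f+\bar c)+\gamma\bigr]+\bigl[g_f(v_f+\bar c)-g_f(\underline v_f+\bar c)\bigr]\in[0,\gamma+\delta].
\]
Part (c), with $v=v_f+\bar c$ and $v'=\underline v_f+\bar c$, gives
\[
q^\circ(p^\circ+\bar c)\le R_f(v_f+\bar c)\le q(p_f+\bar c)+\eta\delta^2 .
\]
Since $U(v_f,v_a)=q^\circ(p^\circ+c)$ and $c-r_a(p_a;v_a)\le\eta w_a^2$, it follows that
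\begin{equation}\label{eq:quad}
\Reg_t\le\eta\delta^2+\gamma(q-q^\circ)+q\eta w_a^2 .
\end{equation}

\paragraph{Case $\gamma\le\delta$.} Here $q-q^\circ\le BD\le2B\delta$, so $\gamma(q-q^\circ)\le2B\delta^2\le8Bw_f^2$.

\paragraph{Case $\gamma>\delta$.} Optimality of $p^\circ$ gives $q^\circ(p^\circ+c)\ge q(p^\circ+c-D)$. Using $p^\circ\ge D$ and $D\le2\gamma$,
\[
q-q^\circ\le\frac{qD}{p^\circ+c}\le\frac{qD}{D+c}\le\frac{2q\gamma}{2\gamma+c}\le\frac{2q\gamma}{\bar c}.
\]
Let $z=g_a(\bar v_a)-\bar v_a\in\mathcal I$, so that $\bar c=(z+\bar v_a)S_a(z)$. From $c\ge(z+v_a)S_a(z)$ we get $\gamma\le2w_aS_a(z)$. The first-order condition $S_a(z)=g_a(\bar v_a)F_a'(z)$ gives $S_a(z)^2=\bar c\,F_a'(z)\le B\bar c$. Therefore
\[
\gamma(q-q^\circ)\le2q\gamma^2/\bar c\le8Bqw_a^2 .
\]

As $B\le\eta$, in both cases~\eqref{eq:quad} gives $\Reg_t\le12\eta w_f^2+9\eta qw_a^2$. Lemma~\ref{lem:sum} yields the bound $2\bar p+21\eta H$. \qed

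\section{Proof of Theorem~\ref{thm:switch}}\label{app:switch}

Let $\tau\in\{1,\dots,T\}$ be the number of unbundled periods, and let $\Delta=\E\,G(X;\theta_f^*,\theta_a^*)$. The format $A_t$ is fixed before $x_t$ is drawn. So the regret is the expected pricing loss within the chosen formats, plus the expectation of
\[
\Gamma=\tau\max\{\Delta,0\}+(T-\tau)\max\{-\Delta,0\}\le2\bar pT .
\]
Lemmas~\ref{lem:static}(c), \ref{lem:sum} and~\ref{lem:rev} bound the pricing loss by $2\bar p+4\sqrt{TH}+2\eta H$. It remains to bound $\E\Gamma$.

\paragraph{Accuracy of the test.}
By Hoeffding's inequality~\cite{Hoe}, the average of $t$ i.i.d.\ variables in an interval of length $l$ misses its mean by more than $\varepsilon$ with probability at most $2\exp(-2t\varepsilon^2/l^2)$. The variables $G(x_s;\theta_f^*,\theta_a^*)$ lie in $[-2\bar p,\bar p]$. Their average over $s\le t$ is thus within $8\bar p\sqrt{(\log T)/t}$ of $\Delta$, except with probability at most $2T^{-4}$.

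For $s\le t$ we have $V_{t+1,f}\succeq V_{t+1,a}\succeq V_{s,a}$. By Lemma~\ref{lem:cover}, except with probability at most $2T^{-4}$,
\[
|x_s^\top(\hat\theta_{t+1,i}-\theta_i^*)|\le w_{s,a}\qquad\text{for }i=f,a\text{ and all }s\le t .
\]
By Lemma~\ref{lem:static}(a), substituting the estimates then changes the $s$-th value of $G$ by at most $4w_{s,a}$. Hence $|\hat\Delta_t-\Delta|\le\rho_t$ for all $t<T$, outside an event of probability at most $4(T-1)T^{-4}\le1/T$. That event contributes at most $2\bar p$ to $\E\Gamma$.

\paragraph{Loss when the test is accurate.}
If $\Delta<0$, then $\tau=T$ and $\Gamma=0$. If $\Delta\ge0$ and $\tau\ge2$, there was no switch at time $\tau-1$, so $\Delta\le2\rho_{\tau-1}$. Also $\Delta\le\bar p$. In every case,
\begin{equation}\label{eq:gamma}
\Gamma\le\bar p+16\bar p\sqrt{T\log T}+8\sum_{s\le\tau}w_{s,a}.
\end{equation}

\paragraph{Frequency of ancillary observations.}
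Write $F=F_f$ and $S=S_f$. On $\mathcal I$, Assumption~\ref{as:dist} gives
\[
\nu\le-F\,(\log F)''-S\,(\log S)''=\frac{(F')^2}{FS}\le\mu^2\,\frac{S}{1-S}.
\]
So $1/S\le1+\mu^2/\nu$ on $\mathcal I$, and therefore $\mathbf 1\{s\le\tau\}\le(1+\mu^2/\nu)\,\pi_{s,a}$. By Cauchy--Schwarz and the first claim of Lemma~\ref{lem:sum},
\[
\E\sum_{s\le\tau}w_{s,a}
\le\Bigl(T(1+\mu^2/\nu)\,\E\sum_{s\le T}\pi_{s,a}w_{s,a}^2\Bigr)^{1/2}
\le\sqrt{(1+\mu^2/\nu)\,TH}.
\]
Together with~\eqref{eq:gamma} and the term $2\bar p$ above, this gives the stated bound on $\E\Gamma$. \qed

\end{document}
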